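# Compressive Off-the-Grid Recovery of Positive Spikes without Separation: The Cost of Dimension for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Beurling LASSO recovers $s$ separated spikes from a number $m$ of random measurements that is nearly linear in $s$. For positive spikes and complete data, separation is unnecessary. We study the cost of dropping it in the compressive setting, for the Gaussian kernel on a ball of radius $R$ in $\mathbb R^d$.

For sub-Gaussian random features, $m\gtrsim s\min(2^d,sd)\log(2s(1+R))$ measurements recover any fixed positive measure with $s$ spikes with high probability. The error in the kernel norm is at most an absolute constant times the noise.

For Gaussian features, both terms of the minimum are attained up to the logarithm. Order $2^ds$ measurements are necessary when $s\ge(2ed)^d$, and order $s^2d$ when $s=\binom{d+k}{k}$ with $k$ fixed. Moreover, $s^{2-o(1)}$ are necessary whenever $d/\log s\to\infty$. With twice as many spikes, these lower bounds also hold for Fourier features with any absolutely continuous frequency law.

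Finally, with Gaussian frequencies in dimension $O(\log^6s)$, more than $s^{1+c}$ measurements can be necessary for positive spikes separated by $c\sqrt{\log s}$. The separation in the known nearly linear guarantees therefore has the optimal order.

## 1. Introduction

### 1.1 Compressive Recovery of Positive Measures

Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $R>0$ centred at the origin, and let $\mathcal M(\mathcal X)$ be the real Radon measures on it. Given i.i.d. random $\mathscr C^2$ functions $\varphi_1,\dots,\varphi_m$, called features, set
$$\Phi\mu=m^{-1/2}\big(\langle\varphi_l,\mu\rangle\big)_{l=1}^m,\qquad \langle\varphi,\mu\rangle=\int\varphi\,d\mu .$$
We observe $y=\Phi\mu_0+\varepsilon$, where $\mu_0=\sum_{i=1}^sa_i\delta_{x_i}$ and $a_i>0$. The Beurling LASSO (BLASSO) and its noiseless form are
$$\min_\mu\ \tfrac12\|\Phi\mu-y\|^2+\lambda|\mu|(\mathcal X),\tag{$\mathcal P_\lambda$}$$
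$$\min_\mu\ \{|\mu|(\mathcal X)\ ;\ \Phi\mu=\Phi\mu_0\}.\tag{$\mathcal P_0$}$$

Poon, Keriven and Peyré [14] prove stable recovery when $m\gtrsim s\,C_d$, up to logarithms, under a separation condition. For the Gaussian kernel of unit width, $C_d$ is polynomial in $d$ and the separation is of order $\sqrt{\log(sd)}$. They leave the full role of the dimension open.

Light intensities and mixture weights are positive, and in the limit $m=\infty$ positivity removes any need for separation. One might therefore expect $s\,\mathrm{poly}(d)$ measurements, up to logarithms, to suffice for every positive measure. We show that this is false, and we determine what replaces it.

### 1.2 Previous Works

The BLASSO was proposed in [4]. Its analysis under separation starts with [3], and with [19] for random Fourier samples. The general compressive theory is developed in [14, 15]. The sketching guarantees of [7], which use a nonconvex decoder, also assume separation.

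Recovery of positive spikes without separation is well understood for deterministic measurements in dimension one [4, 5, 18]. In higher dimension, there are results for complete or tensor-product systems of measurements [9, 10], and a local analysis of colliding spikes [16]. The neighborly embeddings of Kalai and Wigderson [8] give $O(s^2d)$ specially designed measurements that determine all positive measures with $s$ atoms. None of these results treats independent random features.

Regev and Vijayaraghavan [17] show that Gaussian mixtures with separation $o(\sqrt{\log s})$ can be superpolynomially close to each other. That is an obstruction to stability. The lower bounds below apply to exact data.

### 1.3 Contributions

The first contribution (Theorem 3) is a sampling theorem for sub-Gaussian features of the Gaussian kernel, with no condition on the positions or on the sizes of the positive amplitudes. Its proof rests on a new inequality (Lemma 8), which confines all the degeneracy caused by clustering to a subspace of dimension $O(s\min(2^d,sd))$.

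The second (Theorem 4 and Corollary 5) gives lower bounds that match in several regimes. For Gaussian features and $\log R=s^{o(1)}$, the sample complexity is $s^{1+o(1)}$ when $d=o(\log s)$. It is $s^{2+o(1)}$ when $\log s\ll d\le s^{o(1)}$.

The third (Theorem 6) shows that superlinear growth persists at a separation within a constant factor of the one assumed in [14].

## 2. Dual Certificates

The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. After rescaling, the kernel and its norm are
$$K(x,x')=e^{-\|x-x'\|^2/2},\qquad \|\nu\|_K^2=\iint K\,d\nu\,d\nu .$$
We fix a set $X=\{x_1,\dots,x_s\}\subset\mathcal X$ of distinct points.

### 2.1 A Limit Certificate without Separation

A *dual certificate* is a function $\eta\in\operatorname{Im}\Phi^*$ with $|\eta|\le1$ on $\mathcal X$ and $\eta=1$ on $X$. For complex features, $\Phi^*$ includes taking the real part. The measure $\mu_0$ solves $(\mathcal P_0)$ if and only if a certificate exists. This is Hahn–Banach applied to the quotient norm on the finite-dimensional range of $\Phi$. A certificate is *nondegenerate* if $|\eta|<1$ off $X$ and its Hessian is negative definite on $X$.

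With $\mathbf k(x)=(K(x,x_i)^{1/2})_i$ and $\Gamma=(K(x_i,x_j)^{1/2})_{ij}$, define
$$\bar\eta(x)=\mathbf k(x)^\top\Gamma^{-1}\mathbf k(x),\qquad V=1-\bar\eta .$$
This is a sum-of-squares certificate of the kind used in [9]. The norm bound below is essentially Vybíral's variant of the Schur product theorem [24].

**Proposition 1.** *We have $0\le V\le1$. The function $V$ vanishes exactly on $X$, where its Hessian is positive definite. For all $\nu\in\mathcal M(\mathcal X)$ and $x\notin X$,*
$$|\langle\bar\eta,\nu\rangle|\le\sqrt s\,\|\nu\|_K,\qquad V(x)\ge\prod_{i=1}^s\Big(1+\frac{\sqrt{2s}}{\|x-x_i\|}\Big)^{-2}.$$

### 2.2 From a Weighted Isometry to Stable Recovery

**Proposition 2.** *Suppose that*
$$\big|\,\|\Phi\nu\|-\|\nu\|_K\big|\le\frac12\|\nu\|_K+\frac1{8\sqrt s}\int V\,d|\nu|\qquad\text{for all }\nu\in\mathcal M(\mathcal X).\tag{1}$$
*Then, for every positive measure $\mu_0$ supported on $X$:*

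1. *There is a nondegenerate certificate $\eta=\Phi^*p$ with $\|p\|\le2\sqrt s$ and $|\eta-\bar\eta|\le V/4$.*
2. *The measure $\mu_0$ is the unique solution of $(\mathcal P_0)$.*
3. *If $\|\varepsilon\|\le\delta$ and $\lambda=\delta/\sqrt s>0$, every solution $\hat\mu=\hat\mu_+-\hat\mu_-$ of $(\mathcal P_\lambda)$ satisfies*
$$\|\hat\mu-\mu_0\|_K\le14\delta,\qquad\int V\,d\hat\mu_++\hat\mu_-(\mathcal X)\le6\sqrt s\,\delta .$$

By Proposition 1, the last bound localizes $\hat\mu$ around $X$. Inequality (1) also gives $\|\Phi\tilde\mu\|\le2|\tilde\mu|(\mathcal X)$ for every $\tilde\mu$. An approximately sparse measure $\mu_0+\tilde\mu$ is therefore covered by adding $2|\tilde\mu|(\mathcal X)$ to $\delta$.

## 3. Main Contributions

### 3.1 Random features

Real features are called *$\kappa$-sub-Gaussian* if $\mathbb E\,\varphi(x)\varphi(x')=K(x,x')$ and
$$\|\langle\varphi,\nu\rangle\|_{\psi_2}\le\kappa\|\nu\|_K$$
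for every finitely supported $\nu$. The basic case is that of *Gaussian features*, where $\varphi$ is the centred Gaussian field with covariance $K$.

*Fourier features* with law $\Lambda$ are $\varphi(x)=e^{i\langle\omega,x\rangle}$ with $\omega\sim\Lambda$. Their kernel is $K$ when $\Lambda=\mathcal N(0,\mathrm{Id})$. They are covered by our lower bounds, but not by our upper bound.

### 3.2 Main results

Write $\ell=\log(2s(1+R))$ and let $\rho\in(0,1)$.

**Theorem 3.** *Let the features be $\kappa$-sub-Gaussian, and fix any set $X\subset\mathcal X$ of $s$ points. If*
$$m\ge C\kappa^4\Big(\min\big\{2^ds+sd\ell,\ s^2d\ell\big\}+\log(2/\rho)\Big),$$
*then (1), and hence every conclusion of Proposition 2, holds with probability at least $1-\rho$.*

**Theorem 4.** *Let $1\le n\le d$ and $k\ge1$, and put*
$$s_0=\binom{n+k}{n},\qquad N=\binom{n+2k+1}{n}.$$
*Assume one of the following:*

- *the features are Gaussian, $s\ge s_0$ and $m<N$;*
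- *the features are Fourier, $\Lambda$ is absolutely continuous, $s\ge2s_0$ and $m\le N/2$.*

*Then, for every $R$ and $\rho$, there is a deterministic positive measure with at most $s$ atoms that, with probability at least $1-\rho$, is not a solution of $(\mathcal P_0)$.*

Let $m^*(s,d,R)$ be the least number of Gaussian features for which each fixed positive measure with at most $s$ atoms is the unique solution of $(\mathcal P_0)$ with probability at least $1/2$.

**Corollary 5.**

1. *If $s\ge(2ed)^d$, then $\frac38\,2^ds\le m^*\lesssim2^ds+sd\ell$.*
2. *If $s=\binom{d+k}k$ with $k\ge1$, then $\dfrac{s^2d}{(2k+1)4^k}\le m^*\lesssim s^2d\ell$.*
3. *If $s\to\infty$ and $d/\log s\to\infty$, then $m^*\ge s^{2-o(1)}$. If also $d\ell=s^{o(1)}$, then $m^*=s^{2+o(1)}$.*

For instance, $d+1$ positive spikes have $(d+1)^2$ parameters. In the worst case they require order $d^3$ Gaussian features, and this many suffice up to the factor $\ell$.

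**Theorem 6.** *There are $c,C>0$ and a sequence $s\to\infty$ with the following property. In some dimension $d\le C\log^6s$, there is a set $X$ of $s$ points of norm at most $C\sqrt{\log s}$ such that*
$$\min_{i\ne j}\|x_i-x_j\|\ge c\sqrt{\log s},$$
*and the uniform probability measure on $X$ is, with probability tending to one, not a solution of $(\mathcal P_0)$ when $m\le s^{1+c}$ and $R\ge C\sqrt{\log s}$. This holds for Gaussian features, and for Fourier features with $\Lambda=\mathcal N(0,\mathrm{Id})$.*

**What causes the loss.** The lower bounds come from combining convex decoding with independent features. Within the class of $s$-sparse measures, $O(sd)$ random analytic measurements already ensure identifiability [1]. Convex decoding also needs only $O(sd)$ frequencies if they are placed on lines, as in [6]. Indeed, $d+1$ random projections almost surely determine a fixed discrete measure [20], and each positive projection is determined by $s+1$ Fourier coefficients.

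### 3.3 Sketch of proof

Near a cluster, $V$ can be arbitrarily small, so the sampling error has to be small *relative to* $V$. Matching values and gradients at the spikes, as in [14], no longer achieves this.

We represent $K$ by vectors $\Psi_x=k_x\otimes k_x$, where $k_x$ represents $K^{1/2}$. If $Q$ projects away from the vectors $k_{x_i}$, then $V(x)=\|(Q\otimes Q)\Psi_x\|$. The main step is to show that $Q\otimes Q$ is bounded below on the span of the $\Psi_x$, outside a subspace of controlled dimension. A trace identity gives dimension $O(2^ds)$. A Poincaré inequality in the difference of the two tensor variables gives $O(s^2d)$. Counting sign patterns of polynomials then bounds the entropy of the remaining directions, however close the spikes are.

For the lower bounds, we place the spikes at the nodes of a positive cubature formula that integrates many more polynomials than it has nodes. A nonnegative function vanishing at such nodes must have all the corresponding Taylor coefficients nearly zero. Theorem 4 uses the formulae of Berens, Schmid and Xu [2]. Theorem 6 needs well separated nodes, and obtains them from algebraic geometry codes beyond the Gilbert–Varshamov bound [22].

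### 3.4 Examples

**Random masks and bounded features.** Gaussian features arise when a measure is blurred by a Gaussian point spread function and then integrated against white-noise masks. They can be written as
$$\varphi(x)=e^{-\|x\|^2/2}\sum_\alpha g_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\tag{2}$$
with independent standard normal $g_\alpha$. Replacing the $g_\alpha$ by random signs gives sub-Gaussian features with an absolute $\kappa$. Their derivatives are uniformly bounded on $\mathcal X$, as assumed in [14].

**Mixture learning.** Draw $n$ data points from $\sum_ia_i\mathcal N(x_i,\sigma_0^2\mathrm{Id})$. Sketch them by averaging independent centred Gaussian fields with covariance $\exp(-\|t-t'\|^2/(2d\sigma_0^2))$. After multiplication by $(1+2/d)^{d/4}\le\sqrt e$, the induced features are Gaussian features of width $\sigma_0\sqrt{d+2}$, and $\mathbb E\|\varepsilon\|^2\le e/n$.

With $m$ as in Theorem 3, the BLASSO thus estimates the mixing measure to error $14\sqrt{e/(n\rho)}$ in the corresponding kernel norm, with probability at least $1-2\rho$. The means need not be separated.

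## 4. Conclusion

For the Gaussian kernel with Gaussian features, positivity can replace separation at a price of $\min(2^d,sd)$ measurements per spike, up to a logarithm. This price is sharp in the regimes of Corollary 5.

Three questions are not settled here. We prove no matching upper bound for Fourier features. We do not know the exact order when $s\ll d$, or the exact exponent when $d\asymp\log s$. Theorem 3 concerns one support at a time, as does [14], and a version uniform over supports remains open.

## Appendix A. Proofs of Propositions 1 and 2

Let $\mathcal F$ be the Bargmann–Fock space of real power series $f=\sum f_\alpha z^\alpha$ in $d$ variables, with $\|f\|^2=\sum\alpha!f_\alpha^2<\infty$. Multiplication by $z_j$ is adjoint to $\partial_j$. The exponentials $e_y=e^{\langle y,z\rangle}$ satisfy $\langle f,e_y\rangle=f(y)$. Put
$$\psi_y=e^{-\|y\|^2/2}e_y,\qquad k_x=\psi_{x/\sqrt2},\qquad\Psi_x=k_x\otimes k_x,\qquad\Psi_\nu=\int\Psi_x\,d\nu(x).$$
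Then $\langle k_x,k_{x'}\rangle=K(x,x')^{1/2}$ and $\|\Psi_\nu\|=\|\nu\|_K$.

Write $y_i=x_i/\sqrt2$ and $U=\operatorname{span}\{k_{x_i}\}$. This space is invariant under every $\partial_j$. Let $P$ be the orthogonal projection onto $U$, and let $Q=\mathrm{Id}-P$. Then
$$\bar\eta(x)=\|Pk_x\|^2,\qquad V(x)=\|Qk_x\|^2.$$

**Proof of Proposition 1.** Since $\|k_x\|=1$, we have $0\le V\le1$. Distinct exponentials are linearly independent over the polynomials. Hence $V>0$ off $X$, and the second derivative of $V$ at $x_i$ in a direction $h\neq0$, namely $2\|Q\,\partial_hk_x|_{x=x_i}\|^2$, is positive.

If $(f_i)$ is an orthonormal basis of $U$, then $\bar\eta(x)=\langle\Psi_x,\sum_if_i\otimes f_i\rangle$. The sum has norm $\sqrt s$, which proves the first inequality.

For the second, translate so that $x=0$ and $k_x=1$. The polynomial
$$g(z)=\prod_i\big(1-\langle z,y_i\rangle/\|y_i\|^2\big)$$
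is orthogonal to $U$ and satisfies $\langle g,1\rangle=1$. Thus $V(0)\ge\|g\|^{-2}$. Multiplication by a unit linear form has norm at most $\sqrt s$ on polynomials of degree less than $s$, so $\|g\|\le\prod_i(1+\sqrt s/\|y_i\|)$. ∎

**Proof of Proposition 2.** By (1) and Proposition 1,
$$\langle\bar\eta,\nu\rangle\le2\sqrt s\,\|\Phi\nu\|+\tfrac14\int V\,d|\nu|.$$
On any finite subset of $\mathcal X$, the right side is the support function of the compact convex set
$$\{\Phi^*p+h\ ;\ \|p\|\le2\sqrt s,\ |h|\le V/4\}.$$
That set therefore contains the restriction of $\bar\eta$. By compactness of the ball, a single $p$ works on all of $\mathcal X$. The function $\eta=\Phi^*p$ equals $1$ on $X$ and satisfies $-\frac14\le\eta\le1-\frac34V$. This proves assertion 1.

For a solution $\hat\mu$ of either problem, put
$$\nu=\hat\mu-\mu_0,\quad A=\|\Phi\nu\|,\quad B=\|\nu\|_K,\quad E=s^{-1/2}\big(|\hat\mu|(\mathcal X)-\langle\bar\eta,\hat\mu\rangle\big).$$
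Both $\int V\,d|\nu|$ and $\int V\,d\hat\mu_++\hat\mu_-(\mathcal X)$ are at most $\sqrt sE$. Therefore
$$B\le2A+E/4,\qquad|\hat\mu|(\mathcal X)-|\mu_0|(\mathcal X)=\sqrt sE+\langle\bar\eta,\nu\rangle\ge\sqrt s(E-B).$$

For $(\mathcal P_0)$, these give $E\le B\le E/4$. Hence $B=0$, so the Fourier transform of $\nu$ vanishes and $\nu=0$.

For $(\mathcal P_\lambda)$, comparison with $\mu_0$ gives $\frac12A^2+\delta E\le\delta A+\delta B$. It follows that
$$\tfrac12A^2+\tfrac34\delta E\le3\delta A.$$
Thus $A\le6\delta$, $E\le6\delta$ and $B\le14\delta$. ∎

## Appendix B. Proof of Theorem 3

Define the finite-rank operators $B_j=(Qz_jP)^*$. On finite sums of exponentials, the invariance of $U$ gives
$$B_j=P\partial_jQ=P\partial_j-\partial_jP.\tag{3}$$

### B.1 A commutator bound

**Lemma 7.** *For every set of $s$ points and every $v\in\mathcal F$,*
$$\sum_j\|B_jv\|^2\le Cs\|v\|^2.$$

*Proof.* By duality, it suffices to prove $\|\sum_jQz_ju_j\|^2\le Cs\sum_j\|u_j\|^2$ for $u_j\in U$. Since $\partial_ju_j\in U$, we may replace $z_j$ by $z_j-\partial_j$ and then drop $Q$.

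Write $u_j=\sum_ib_{ij}\psi_{y_i}$. We have
$$(z_j-\partial_j)\psi_y=\frac{\partial\psi_y}{\partial y_j},\qquad\langle\psi_y,\psi_{y'}\rangle=\mathbb E\,e^{i\langle\xi,y-y'\rangle},\quad\xi\sim\mathcal N(0,\mathrm{Id}).$$
With $b_i=(b_{ij})_j\in\mathbb R^d$, the required bound becomes
$$\mathbb E\,|\langle\xi,u(\xi)\rangle|^2\le Cs\,\mathbb E\|u(\xi)\|^2,\qquad u(\xi)=\sum_ib_ie^{i\langle\xi,y_i\rangle}.$$

The $b_i$ span a space of dimension $n\le s$, and we may assume $n\ge1$. Let $r$ be the length of the component of $\xi$ in that space, so that $|\langle\xi,u\rangle|\le r\|u\|$. Condition on the direction of this component and on the orthogonal component. It remains to show that
$$\int_0^\infty r^2|h|^2\varpi\,dr\le Cs\int_0^\infty|h|^2\varpi\,dr,\qquad\varpi(r)=r^{n-1}e^{-r^2/2},\tag{4}$$
for every exponential sum $h$ with at most $s$ real frequencies.

The Turán–Nazarov inequality [12] states that
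$$\sup_I|h|\le(C|I|/|E|)^{s-1}\sup_E|h|$$
for an interval $I$ and a subset $E\subset I$ of positive measure. Let $T=\sqrt s$, and let $a$ be the mean of $|h|^2$ on $[T,2T]$. At least half of this interval satisfies $|h|^2\le2a$. For $\tau\ge2$, we obtain
$$|h(\tau T)|^2\le2a(C\tau)^{2s},\qquad\varpi(\tau T)\le\varpi(2T)\big(\tau e^{2-\tau^2/2}\big)^s.$$
For a large absolute constant $\tau_0$, the range $r\ge\tau_0T$ therefore contributes at most $T^3a\varpi(2T)$ to the left side of (4).

The weight $\varpi$ decreases on $[T,\infty)$, so $\int|h|^2\varpi\ge Ta\varpi(2T)$. On the remaining range, $r^2\le\tau_0^2s$. This proves (4). ∎

### B.2 The degenerate subspace

View $\mathcal F\otimes\mathcal F$ as a space of series in $(z,z')$. Its norm is invariant under the orthogonal change of variables $\zeta_\pm=(z\pm z')/\sqrt2$, and
$$\Psi_x=e^{-\|x\|^2/2}e^{\langle x,\zeta_+\rangle}.$$
The closed span $\mathcal S$ of the $\Psi_x$, $x\in\mathbb R^d$, thus consists of the series that depend only on $\zeta_+$. In particular, its elements are symmetric in $z,z'$.

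**Lemma 8.** *For each of the pairs*
$$(D,b)=(2^{d+2}s,\ 2),\qquad(D,b)=(s^2(d+1),\ Cs),$$
*there is a subspace $L\subset\mathcal S$ with $\dim L\le D$ such that*
$$\operatorname{dist}(w,L)^2\le b\,\|(Q\otimes Q)w\|^2\qquad\text{for all }w\in\mathcal S.\tag{5}$$

*Proof.* It suffices to find a subspace of codimension at most $D$ on which
$$\|w\|^2\le b\|(Q\otimes Q)w\|^2.\tag{6}$$
Indeed, let $L$ be the spectral subspace, for the interval $[0,1/b)$, of the compression of $Q\otimes Q$ to $\mathcal S$. No nonzero element of $L$ satisfies (6), so $\dim L\le D$. The spectral theorem then gives (5).

*First pair.* Write $h_\alpha=z^\alpha/\sqrt{\alpha!}$. An orthonormal basis of $\mathcal S$ is
$$w_\alpha=\frac{\zeta_+^\alpha}{\sqrt{\alpha!}}=\sum_{\gamma\le\alpha}\Big[2^{-|\alpha|}\binom\alpha\gamma\Big]^{1/2}h_\gamma\otimes h_{\alpha-\gamma}.$$
Since $\sum_{n\ge g}2^{-n}\binom ng=2$ for every integer $g\ge0$,
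$$\sum_\alpha\|(P\otimes\mathrm{Id})w_\alpha\|^2=2^d\sum_\gamma\|Ph_\gamma\|^2=2^ds.$$
The compression of $P\otimes\mathrm{Id}$ to $\mathcal S$ therefore has at most $2^{d+2}s$ eigenvalues above $1/4$. On the orthogonal complement of their eigenvectors, symmetry gives
$$\|(Q\otimes Q)w\|^2\ge\|w\|^2-2\|(P\otimes\mathrm{Id})w\|^2\ge\tfrac12\|w\|^2.$$

*Second pair.* Let $w$ be a finite combination of the $\Psi_x$, and put
$$\tilde w=(P\otimes\mathrm{Id}-\mathrm{Id}\otimes P)w=(P\otimes Q-Q\otimes P)w.$$
This series is odd in $\zeta_-$. Each of its monomials in $(\zeta_+,\zeta_-)$ has positive degree in $\zeta_-$, so
$$2\|(P\otimes Q)w\|^2=\|\tilde w\|^2\le\sum_j\|\partial_{\zeta_{-,j}}\tilde w\|^2.$$
We have $\partial_{\zeta_{-,j}}=(\partial_j\otimes\mathrm{Id}-\mathrm{Id}\otimes\partial_j)/\sqrt2$, and this operator annihilates $w$. By (3),
$$\partial_{\zeta_{-,j}}\tilde w=-\tfrac1{\sqrt2}(B_j\otimes\mathrm{Id}+\mathrm{Id}\otimes B_j)w.$$
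Using symmetry again, we obtain
$$\|(P\otimes Q)w\|^2\le\sum_j\|(B_j\otimes\mathrm{Id})w\|^2.\tag{7}$$
All the operators in (7) are bounded, so it holds on all of $\mathcal S$.

Now impose
$$(P\otimes P)w=0,\qquad(B_j\otimes P)w=0\quad(1\le j\le d).$$
Each of these vectors lies in $U\otimes U$, so there are at most $s^2(d+1)$ linear conditions. Since $B_j=B_jQ$, they imply
$$(B_j\otimes\mathrm{Id})w=(B_j\otimes\mathrm{Id})(Q\otimes Q)w.$$
Inequality (7) and Lemma 7 now give
$$\|w\|^2=2\|(P\otimes Q)w\|^2+\|(Q\otimes Q)w\|^2\le Cs\|(Q\otimes Q)w\|^2.\qquad∎$$

### B.3 A covering bound

For $x\in\mathcal X\setminus X$, let $v_x=Qk_x/\|Qk_x\|$. This map has no uniform Lipschitz bound, so we cannot cover its image by discretizing $\mathcal X$.

**Lemma 9.** *Let $0<\epsilon\le1/5$. If $M$ of the vectors $v_x$ have pairwise distances at least $10\epsilon$, then*
$$\log M\lesssim d\,(\ell+\log(1/\epsilon)).$$

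*Proof.* Fix $x\notin X$ and put $y=y_{s+1}=x/\sqrt2$. Let $f_1,\dots,f_{s+1}$ be the Gram–Schmidt orthonormalization of $e_{y_1},\dots,e_{y_{s+1}}$. Let $P_t$ project onto the span of the first $t$ vectors. Then
$$\partial_jf_t=y_{t,j}f_t+P_{t-1}\partial_jf_t.$$
Lemma 7, applied to the first $t-1$ points, gives $\sum_j\|\partial_jf_t\|^2\le R^2+Cs$. Every $u\in U+\mathbb Re_y$ consequently satisfies
$$\sum_\alpha|\alpha|\,\alpha!\,u_\alpha^2=\sum_j\|\partial_ju\|^2\le(s+1)(R^2+Cs)\|u\|^2.$$
Let $\Pi$ be truncation at degree $N=\lceil(s+1)(R^2+Cs)/\epsilon^2\rceil$. For all such $u$,
$$\|u-\Pi u\|\le\epsilon\|u\|.\tag{8}$$

Let $p(x)$ be the component of $\Pi e_y$ orthogonal to $\Pi U$. This is a vector-valued polynomial in $x$ of degree at most $N$. Write $p(x)=\Pi u$ with $u\in e_y+U$. For $u'\in U$,
$$\langle u,u'\rangle=\langle u-\Pi u,\ u'-\Pi u'\rangle,$$
so (8) gives $\|Pu\|\le\epsilon^2\|u\|$. Since $Qu=Qe_y$,
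$$\|p(x)-Qe_y\|\le(\epsilon+\epsilon^2)\|u\|\le2\epsilon\|Qe_y\|.$$
Hence $p(x)\ne0$, and $p(x)/\|p(x)\|$ is within $4\epsilon$ of $v_x$.

The $M$ normalized values of $p$ are therefore $2\epsilon$-separated. A random hyperplane through the origin separates any two of them with probability at least $2\epsilon/\pi$. By a union bound, some $n=d+\lceil(\pi/\epsilon)\log M\rceil$ hyperplanes avoid all these values and separate every pair.

Warren's theorem [25] says that $n\ge d$ polynomials of degree at most $N$ on $\mathbb R^d$ realize at most $(4eNn/d)^d$ strict sign patterns. Thus $t=M^{1/d}$ satisfies
$$t\le4eN\big(2+(\pi/\epsilon)\log t\big)\le CN\sqrt t/\epsilon.$$
It follows that $M\le(CN/\epsilon)^{2d}$. ∎

### B.4 Conclusion of the proof

Take $L,D,b$ from Lemma 8, and let $W$ be the isonormal Gaussian process on $\mathcal S$. Consider
$$\mathcal T=\Big\{\Psi_\nu\ ;\ \nu\text{ finitely supported},\ \|\nu\|_K\le1,\ \int V\,d|\nu|\le4\sqrt s\Big\}.$$
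Let $r_x$ be the component of $\Psi_x$ orthogonal to $L$. By (5), $r_x=0$ on $X$. Off $X$ we have $(Q\otimes Q)\Psi_x=V(x)\,v_x\otimes v_x$, so (5) also gives
$$\Big\|\frac{r_x}{V(x)}\Big\|\le\sqrt b,\qquad\Big\|\frac{r_x}{V(x)}-\frac{r_{x'}}{V(x')}\Big\|\le2\sqrt b\,\|v_x-v_{x'}\|.$$
Split $\Psi_\nu$ into its projection on $L$ and $\int r_x\,d\nu$. By Dudley's entropy integral and Lemma 9, the Gaussian width of $\mathcal T$ satisfies
$$w(\mathcal T)\le\sqrt D+4\sqrt s\ \mathbb E\sup_{x\in\mathcal X\setminus X}\frac{|W(r_x)|}{V(x)}\lesssim\sqrt D+\sqrt{sbd\ell}.$$

We use the matrix deviation inequality [11]. If $A$ has $m$ independent isotropic rows of sub-Gaussian norm at most $\kappa$, and $T$ lies in the unit ball, then with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T}\big|\,\|Av\|-\sqrt m\|v\|\,\big|\le C\kappa^2(w(T)+t).$$
The bound does not depend on the ambient dimension. It applies to finite subsets of $\mathcal T$, and extends to all of $\mathcal T$ by separability and continuity of the features.

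For the better of the two pairs $(D,b)$, the hypothesis on $m$ gives
$$\big|\,\|\Phi\nu\|-\|\nu\|_K\big|\le\tfrac12\qquad(\Psi_\nu\in\mathcal T)$$
with probability at least $1-\rho$. Homogeneity yields (1) for finitely supported measures. Discretizing a general measure yields it for all $\nu$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

The next construction is that of [2]. We include its short proof.

**Lemma 10.** *There is a set $Z\subset\mathbb R^n$ of at most $\binom{n+k}n$ points on which no nonzero nonnegative polynomial of degree at most $2k+1$ vanishes identically.*

*Proof.* The Gauss–Legendre rule with $n+k$ nodes is exact up to degree $2n+2k-1$. Let $\sigma(t)\in\mathbb R^n$ list the elementary symmetric polynomials of $t\in\mathbb R^n$. Let $Z$ consist of the values of $\sigma$ on the $n$-element subsets of the nodes.

Suppose $f\ge0$ has degree at most $2k+1$ and vanishes on $Z$. The polynomial
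$$f(\sigma(t))\prod_{i<j}(t_i-t_j)^2$$
has degree at most $2n+2k-1$ in each variable and vanishes on the product grid. Its integral over $[-1,1]^n$ is therefore zero. Thus $f$ vanishes on $\sigma([-1,1]^n)$, which has nonempty interior, and $f=0$. ∎

**Proof of Theorem 4.** Identify $\mathbb R^n$ with a coordinate subspace. Let $\mathcal A=\{0\}$ for Gaussian features. For Fourier features, let $\mathcal A=\{0,x_*\}$, where $x_*\ne0$ is a fixed interior point of $\mathcal X\cap\mathbb R^n$. For real $c_0$ and a coefficient vector $p$, consider $f=c_0+\Phi^*p$.

We claim that, almost surely, the Taylor polynomials of $f|_{\mathbb R^n}$ of order $2k+1$ at the points of $\mathcal A$ determine $(c_0,p)$.

For Gaussian features, (2) shows that the Taylor polynomial of each feature has a density in the $N$-dimensional space of polynomials. The claim follows from $m+1\le N$.

For Fourier features, write
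$$f=c_0+\sum_l\operatorname{Re}\big(c_le^{i\langle\omega_l,x\rangle}\big).$$
The odd polynomials of degree at most $2k+1$ form a space of dimension at least $N/2$. The coefficients of the Taylor polynomial of $\sin\langle\omega,x\rangle$ are nonzero multiples of distinct monomials in $\omega$. These $m$ Taylor polynomials are therefore almost surely linearly independent.

If the Taylor polynomial of $f$ vanishes at $x_0\in\mathcal A$, its odd part then forces $\operatorname{Im}(c_le^{i\langle\omega_l,x_0\rangle})=0$ for every $l$. Almost surely $\langle\omega_l,x_*\rangle\notin\pi\mathbb Z$. The conditions at the two points thus give $c_l=0$, and then $c_0=0$. This proves the claim.

Fix features satisfying the claim, and let $\mu_\epsilon$ be uniform on $\mathcal A+\epsilon Z$. Suppose that $\mu_\epsilon$ has a certificate $\eta_\epsilon$ along a sequence $\epsilon\to0$. Rescale $1-\eta_\epsilon$ to a function $f_\epsilon$ whose coefficient vector $(c_0,p)$ has norm one. Then $f_\epsilon\ge0$ on $\mathcal X$, and it vanishes on $\mathcal A+\epsilon Z$.

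Along a subsequence, its Taylor polynomial $T_\epsilon$ at some fixed $x_0\in\mathcal A$ has norm bounded away from zero. Hence
$$\|T_\epsilon(\epsilon\,\cdot)\|\ge c'\epsilon^{2k+1},\qquad f_\epsilon(x_0+\epsilon x)=T_\epsilon(\epsilon x)+O(\epsilon^{2k+2})$$
locally uniformly in $x$, for some $c'>0$. Divide by $\|T_\epsilon(\epsilon\,\cdot)\|$ and pass to a further subsequence. The limit is a nonzero nonnegative polynomial of degree at most $2k+1$ that vanishes on $Z$. This contradicts Lemma 10.

Almost surely, therefore, $\mu_\epsilon$ has no certificate once $\epsilon$ is small enough. The failure probability tends to one as $\epsilon\to0$, and we choose $\epsilon$ accordingly. ∎

**Proof of Corollary 5.** The upper bounds are Theorem 3. Theorem 4 gives $m^*\ge N$ whenever $s_0\le s$. Expanding the binomial coefficients gives
$$N\ge\frac{s_0^2\,n}{(2k+1)4^k},\qquad\frac N{s_0}=\prod_{i=1}^n\frac{2k+1+i}{k+i}\ge2^n\Big(1-\frac{n^2}{4k}\Big).\tag{9}$$

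For assertion 1, take $n=d$ and the largest $k$ with $s_0\le s$. Since $\binom{d+d^2}d\le(2ed)^d$, we have $k\ge d^2$. Maximality gives $s_0\ge s/2$, and the second bound in (9) applies.

Assertion 2 is the first bound in (9) with $n=d$.

For assertion 3, take $n=\min(d,\lceil\log^2s\rceil)$ and again the largest admissible $k$. Then $s_0\ge s/(n+1)$. Also $k=o(\log s)$, because $(1+n/k)^k\le s$ and $n/\log s\to\infty$. The first bound in (9) gives $N\ge s^{2-o(1)}$. ∎

## Appendix D. Proof of Theorem 6

### D.1 The configuration

Let $q$ be a large power of $4$, and put $\gamma=q^{-1/2}$. By [22], there are curves over $\mathbb F_q$ with $n+1\to\infty$ rational points and genus $g\le2\gamma n$. For $2g-2<r<n$, such a curve gives a linear code of length $n$, dimension $r+1-g$, distance at least $n-r$, and dual distance at least $r-2g+2$.

Take $r=\lfloor n/2\rfloor$. The resulting code $\mathcal C\subset\mathbb F_q^n$ satisfies
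$$q^{n/4}\le|\mathcal C|\le q^{n/2+1}.$$
Its distance is at least $n/2$, and its dual distance is at least $t=n/2-4\gamma n$. Set
$$j=\lfloor n/2-5\gamma n\rfloor,\qquad N=\binom nj(q-1)^j,\qquad m=\lfloor(5/4)^nq^{n/2}\rfloor,\qquad M=n^6.$$
Since $\gamma\log q\to0$ as $q\to\infty$, we can fix $q$ so that $j\ge n/4$ and $N\ge(3/2)^nq^{n/2}$ for large $n$. Then $m/N\le(5/6)^n$. Failure with this $m$ implies failure with any smaller number of measurements.

Let $a\in(0,1]$ be a small constant, to be chosen below. Using standard basis vectors, embed $Y=\mathbb F_q^n\times\{1,\dots,M\}$ in dimension $d=qn+M$ by
$$(y,h)\mapsto(a\mathbf e_{y_1},\dots,a\mathbf e_{y_n},\sqrt n\,\mathbf e_h).$$
Let $X$ be the image of $\mathcal C\times\{1,\dots,M\}$. All points of $Y$ have norm at most $\sqrt{2n}$, and $X$ is $a\sqrt n$-separated. Moreover, $s=|\mathcal C|M$ satisfies $\log s\asymp n$ and $m\ge s^{1+c}$.

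Let $\pi$ and $\mu_0$ be the uniform probability measures on $Y$ and $X$. For $b\in\mathbb F_q^n$, write $\chi_b(y)=(-1)^{\operatorname{Tr}\langle b,y\rangle}$, and let $|b|$ be the Hamming weight. Then
$$\mu_0=\sum_{b\in\mathcal C^\perp}\chi_b\pi.$$
The kernel factorizes over the blocks of coordinates. A direct computation shows that the measures $\chi_b\pi$ are orthogonal for the kernel inner product, with
$$\|\chi_b\pi\|_K^2=\beta\,\lambda_0^{\,n-|b|}\lambda_1^{|b|},\qquad\lambda_1=\frac{1-e^{-a^2}}q,\quad\lambda_0=e^{-a^2}+\lambda_1,\quad\beta\in[1/M,1].\tag{10}$$
In particular, $\|\mu_0-\pi\|_K\le q^na^t$. By Markov's inequality, with probability tending to one,
$$\big\|(\langle\varphi_l,\mu_0-\pi\rangle)_{l\le m}\big\|\le q^{2n}a^t.\tag{11}$$

Let $\mathcal V\subset L^2(\pi)$ be the real span of the functions $\chi_b(y)\mathbf 1_{h=h_0}$ with $|b|=j$. All its elements have mean zero.

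**Lemma 11.** *There are $a_0,C_0>0$, depending only on $q$, with the following property. For each fixed $a\le a_0$, with probability tending to one, the map*
$$f\in\mathcal V\longmapsto(\langle\varphi_l,f\pi\rangle)_{l\le m}$$
*has a real-linear right inverse of norm at most $C_0^na^{-j}$.*

Assume the lemma. With (11), it gives $f\in\mathcal V$ such that $\Phi(f\pi)=\Phi(\mu_0-\pi)$ and
$$\|f\|_\infty\le(q^nM)^{1/2}\,C_0^n\,q^{2n}\,a^{t-j}.$$
Since $t-j\ge\gamma n$, a sufficiently small constant $a$ makes this less than $1/2$.

By surjectivity, there is also $f'\in\mathcal V$ with $\Phi(f'\pi)=\Phi\pi$. For small $\epsilon>0$, the measure
$$(1-\epsilon+f+\epsilon f')\,\pi$$
is positive, has the same measurements as $\mu_0$, and has mass $1-\epsilon$. Thus $\mu_0$ is not a solution of $(\mathcal P_0)$. This proves Theorem 6.

### D.2 Proof of Lemma 11

For Gaussian features, restrict to the span of the $N$ characters of weight $j$. By (10), the resulting $m\times N$ matrix has i.i.d. centred Gaussian entries, of variance at least $C_1^{-n}a^{2j}$ with $C_1=C_1(q)$. Since $N/m\to\infty$, its smallest singular value exceeds the standard deviation of an entry with probability tending to one.

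For Fourier features, let $w(\omega)$ be the projection of $e^{i\langle\omega,\cdot\rangle}$ onto the complexification of $\mathcal V$. Put $r(\omega)=w(\omega)/\|w(\omega)\|$. We prove two facts, each holding with probability tending to one:

- $\|w(\pm\omega_l)\|\ge C_1^{-n}a^j$ for every $l$;
- the Gram matrix $G$ of the $2m$ vectors $r(\pm\omega_l)$ satisfies $G\succeq\mathrm{Id}/2$.

These facts let us prescribe any conjugate-symmetric values at the frequencies $\pm\omega_l$, with the required norm bound. Taking the real part of the solution proves the lemma.

*Norms.* The variables
$$v_i=1-\Big|q^{-1}\sum_{y\in\mathbb F_q}e^{ia\omega_{i,y}}\Big|^2,\qquad1\le i\le n,$$
are i.i.d. in $[0,1]$, and
$$\|w(\omega)\|^2=\sum_{|S|=j}\ \prod_{i\in S}v_i\prod_{i\notin S}(1-v_i).$$
As $a\to0$, the ratio $v_i/a^2$ converges to the empirical variance of $q$ standard normal variables, which is almost surely positive. We can therefore choose $c_1=c_1(q)\le1/2$ and $a_0$ so that, for $a\le a_0$,
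$$\mathbb P\big(v_i\notin[c_1a^2,1/2]\big)\le(4q)^{-4}.$$
Except with probability $2^n(4q)^{-n}$, at most $n/4$ indices lie outside this interval. Choose $S$ to contain all indices with $v_i>1/2$ and none with $v_i<c_1a^2$. Its term is at least $(c_1a^2)^j2^{-n}$. A union bound over the $m\le q^n$ frequencies proves the first fact.

*Covariance.* We have $r(\omega)=r'\otimes r''$. Here $r'\in\mathbb C^N$ is indexed by the vectors $b$ of weight $j$. The unit vector $r''=M^{-1/2}(e^{i\sqrt n\,\omega_h})_{h\le M}$ is independent of $r'$.

The law of $\omega$ is invariant under the coordinate permutations induced by translations of $\mathbb F_q^n$. This makes $\mathbb E\,r'r'^*$ diagonal. It is also invariant under permutations of the blocks and under multiplication of each $y_i$ by a nonzero scalar. These act transitively on the vectors of weight $j$. Hence
$$\mathbb E\,r'r'^*=\mathrm{Id}/N,\qquad\mathbb E\,rr^*\preceq\mathrm{Id}/N.\tag{12}$$

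*Coherence.* For any two of the $2m$ vectors, including the pair $r(\omega_l),r(-\omega_l)$, the inner product of the factors $r''$ is an average of $M$ independent variables of modulus one. Their means have modulus at most $e^{-n}$. By Hoeffding's inequality and a union bound, all off-diagonal entries of $G$ have modulus at most $2n^{-2}$, except with probability $e^{-cn^2}$.

Let $A_l$ be the matrix with the two columns $r(\pm\omega_l)$, and put $\xi_{kl}=\|A_k^*A_l\|_F^2\le4$. Conditionally on $\omega_k$, the variables $\xi_{kl}$ with $l\ne k$ are independent. By (12), their total mean is at most $4m/N$.

Truncate them at $16n^{-4}$. Chernoff's bound shows that the truncated sum is $O(n^{-5/2})$, except with probability $e^{-n^{3/2}}$. The truncation changes nothing on the event of the previous paragraph, and the full sum never exceeds $4m$. Therefore
$$\mathbb E\max_k\sum_{l\ne k}\xi_{kl}\lesssim n^{-5/2}.\tag{13}$$

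*Spectrum.* We follow the decoupling argument of [23, Section 5.5]. Let $G^\circ$ be $G$ with its diagonal $2\times2$ blocks removed. For a uniformly random $I\subset\{1,\dots,m\}$, the matrix $G^\circ$ is four times the average of its $(I,I^c)$ submatrices, padded with zeros.

For independent positive semidefinite matrices $Z_k$ of size at most $2m$, the expectation form of the matrix Chernoff bound [21] is
$$\mathbb E\Big\|\sum Z_k\Big\|\lesssim\Big\|\sum\mathbb EZ_k\Big\|+\log(2m)\,\mathbb E\max_k\|Z_k\|.$$
Condition on $I$ and on $A=(A_l)_{l\notin I}$, and apply this bound to $Z_k=A^*A_kA_k^*A$ for $k\in I$. We have $\|A\|^2\le\|G\|\le2+\|G^\circ\|$. Using (12) and (13), we obtain
$$(\mathbb E\|G^\circ\|)^2\lesssim\frac mN\big(2+\mathbb E\|G^\circ\|\big)+n^{-3/2}.$$
Thus $\mathbb E\|G^\circ\|\to0$. The diagonal blocks are $\mathrm{Id}+O(n^{-2})$ with probability tending to one, which proves the second fact. ∎

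**Remark.** The Gaussian example of [14] reweights the frequency law by a factor $f(\omega)^2$, a fixed average of normalized powers $\|\omega\|^{2i}$ with $i\le3$, and rescales each feature. Theorem 6 covers that version too. Rescaling does not affect $(\mathcal P_0)$. The weight is bounded on $\{\|\omega\|^2\le2d\}$, which contains all $m$ frequencies with probability tending to one. Rejection sampling thus realizes them as a subset of $O(m)$ Gaussian frequencies, and it suffices to decrease $c$.

## References

1. G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.
2. H. Berens, H. J. Schmid, Y. Xu. Multivariate Gaussian cubature formulae. *Arch. Math.*, 1995.
3. E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
4. Y. De Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.
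5. Q. Denoyelle, V. Duval, G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.*, 2017.
6. C. Dossal, V. Duval, C. Poon. Sampling the Fourier transform along radial lines. arXiv:1612.06752.
7. R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.
8. G. Kalai, A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.*, 2008.
9. S. Kunis, T. Peter, T. Römer, U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.*, 2016.
10. B. Kurmanbek, E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979.
11. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
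12. F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
13. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, I. *Comm. Pure Appl. Math.*, 1961.
14. C. Poon, N. Keriven, G. Peyré. A dual certificates analysis of compressive off-the-grid recovery. arXiv:1802.08464, 2018.
15. C. Poon, N. Keriven, G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.*, 2023.
16. C. Poon, G. Peyré. Multi-dimensional sparse super-resolution. arXiv:1709.03157.
17. O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.
18. G. Schiebinger, E. Robeva, B. Recht. Superresolution without separation. *Inf. Inference*, 2018.
19. G. Tang, B. Bhaskar, P. Shah, B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory*, 2013.
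20. E. Tanguy, R. Flamary, J. Delon. Reconstructing discrete measures from projections. arXiv:2304.12029.
21. J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
22. M. Tsfasman, S. Vlăduţ, T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.*, 1982.
23. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.
24. J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.
25. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
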